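# Linear Convergence of Distributed Nonconvex Learning under a Single Coupling Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for distributed nonconvex learning under affine coupling require a number of communication rounds polynomial in $1/\epsilon$, however few constraints tie the nodes together. We ask whether this is necessary when the nodes share one budget. It is not. We propose DiSH (Directed Slack Halving), in which each node tabulates marginal costs locally and the network searches these nonmonotone tables by comparisons. Under smoothness, bounded-variance gradients, and a confinement condition that weight decay typically provides, DiSH finds an exactly feasible $\epsilon$-KKT point in $\mathcal O(\log(1/\epsilon))$ rounds with $\mathcal O(\log(1/\epsilon))$-bit messages. This holds on every strongly connected directed network, in all local dimensions, with polynomial local work, and without convexity or a Polyak–Łojasiewicz condition. The result does not extend to an arbitrary fixed number of constraints: with three nodes and three constraints, every randomized protocol must exchange $\Omega(\epsilon^{-1/8})$ bits.

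## 1 Introduction

In coupled learning, nodes own different variables that must jointly satisfy $m$ affine relations:

$$\min_{x_1,\dots,x_n} f(x):=\sum_{i=1}^n f_i(x_i),\qquad\text{s.t.}\quad \sum_{i=1}^n A_ix_i=b\in\mathbb R^m. \tag{1}$$

Anonymous (2026) studies (1) with smooth nonconvex objectives, stochastic gradients, and unbalanced directed communication. Their method, DiSPART, sends $2m+1$ numbers per link per round. It reaches KKT residual $\epsilon$ in $\mathcal O(\epsilon^{-4})$ rounds, or $\mathcal O(\epsilon^{-2})$ with exact gradients.

Unlike consensus, problem (1) separates the size of the models from the size of their interaction. Arbitrarily many large models may be linked by one scalar equation. In DiSPART, a small $m$ shortens the messages but leaves the rate unchanged. This raises a question: *how much communication does nonconvexity cost when there is only one coupling constraint?* Message length must be limited for the question to make sense, since otherwise the nodes could transmit their objectives.

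For convex objectives, bisection on the multiplier gives logarithmic complexity (see Hochbaum, 1995). Without convexity, total demand can jump over the budget as the multiplier varies. A KKT point may then require a node to operate where it does not minimize its local Lagrangian. We show that logarithmic complexity nevertheless survives. Table 1 compares the guarantees.

**Table 1: Communication needed to reach KKT residual $\epsilon$.**

| Method | NC | SG | UN | Constraints | Communication |
|---|---|---|---|---|---|
| Yarmoshik et al. (2025) | – | – | – | any $m$ | $\mathcal O(\log(1/\epsilon))$ rounds (strongly convex) |
| IPDC (Zhang et al., 2022) | ✓ | – | – | any $m$ | $\mathcal O(\epsilon^{-2})$ rounds |
| DiSPART (Anonymous, 2026) | ✓ | ✓ | ✓ | any $m$ | $\mathcal O(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ rounds |
| **DiSH (Theorem 1)** | ✓ | ✓ | ✓ | $m=1$ | $\mathcal O(\log(1/\epsilon))$ rounds |
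| **Any protocol (Theorem 2)** | ✓ | | | $m\ge3$ | $\Omega(\epsilon^{-1/8})$ bits |

*Notes.* NC: nonconvex; SG: stochastic gradients of variance $\sigma^2$; UN: unbalanced directed networks. Assumptions and local work differ between rows. In particular, the last two rows use Assumption 2.

Methods for nonconvex resource allocation typically communicate at every gradient step (Zhang et al., 2022; Qin & Pu, 2025). Linear rates in distributed nonconvex optimization rely on conditions such as the Polyak–Łojasiewicz inequality (Yi et al., 2019). The $\Omega(\epsilon^{-2})$ bound of Sun & Hong (2019) concerns a class of first-order consensus methods and does not settle our question.

The closest positive results are centralized. Vavasis (1992) finds local minima of indefinite *quadratic* knapsack problems in nearly linear time. Chewi et al. (2023) find stationary points in one dimension with logarithmically many queries, which covers two scalar nodes. That route stops at three nodes, because the deterministic query complexity in two dimensions is $\Theta(1/\epsilon)$ (Hollender & Zampetakis, 2023).

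On the negative side, Babichenko et al. (2019) prove that discrete local search on three-dimensional grids needs polynomial communication. Our lower bound must also exclude saddle points and local maxima. It borrows their veto sets, the randomized reduction from disjointness of Göös & Pitassi (2014), and the idea of Hollender & Rubinstein (2023) that paths may cross in the plane when each false edge belongs to only one party.

**Contributions.**

- **Algorithm design.** DiSH reduces (1) with $m=1$ to a discrete allocation problem without communicating. It then halves a single integer, the total slack, in each phase, although the marginal costs are in arbitrary order.
- **Convergence guarantee.** The number of rounds is logarithmic in $1/\epsilon$ and independent of the noise and the local dimensions. Perron imbalance enters only logarithmically.
- **Lower bound.** Under the same assumptions, three constraints force polynomial communication, even with unlimited local computation.

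## 2 Problem Setup

**Notation.** Let $n\ge2$, $x=\mathrm{col}(x_1,\dots,x_n)$ with $x_i\in\mathbb R^{d_i}$, and $A=[A_1,\dots,A_n]$. Norms are Euclidean. When $m=1$, write $A_i=a_i^\top$ and $a=\mathrm{col}(a_1,\dots,a_n)$. We assume that every $a_i\ne0$, since an uncoupled node can solve its own problem, and set

$$\kappa:=\|a\|/\min_i\|a_i\|\ \ge\sqrt n .$$

**Communication topology.** The network is a fixed, strongly connected digraph of diameter $D$. In a round, each node sends one message on each outgoing link. Fix shortest-path trees into and out of node 1. An *aggregation* passes messages up the first tree and down the second, and takes at most $2D$ rounds. It can compute a sum or a minimum. It can also sample uniformly from a distributed list, by forwarding a count and one sample from each subtree.

For a column-stochastic matrix $W$ on the graph with positive Perron vector $\pi$, normalized by $\mathbf 1^\top\pi=1$, we use the parameters of Anonymous (2026):

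$$\kappa_\pi:=\pi_{\max}/\pi_{\min},\qquad \beta_\pi:=\|\Pi^{-1/2}(W-\pi\mathbf 1^\top)\Pi^{1/2}\|,\qquad \Pi:=\mathrm{diag}(\pi).$$

**Assumption 1 (Smoothness).** *Every $\nabla f_i$ is $L$-Lipschitz.*

No convexity is imposed, and an individual $f_i$ may be unbounded below.

**Assumption 2 (Confinement).** *There are a feasible point $x^0$, with $x_i^0$ known to node $i$, and a radius $R$ with $\|\nabla f(x^0)\|\le LR$, such that*

$$\langle\nabla f(x),x-x^0\rangle\ge0\qquad\text{whenever }Ax=b\text{ and }\|x-x^0\|\ge R.$$

This is stronger than the lower boundedness on the feasible set assumed for DiSPART, but it does not restrict the shape of $f$ inside the ball. It holds for every feasible $x^0$, with a suitable $R$, when each $f_i$ is a Lipschitz loss plus weight decay. In that case, if $m=1$ and $b=\sum_i b_i$ is split among the nodes, one may take $x_i^0=b_ia_i/\|a_i\|^2$.

**Assumption 3 (Stochastic oracle).** *Given the past, each gradient sample at node $i$ is unbiased and has variance at most $\sigma_i^2$.*

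DiSH does not query function values. All nodes know $n,L,R,\|a\|,\kappa$, and node $i$ knows $\sigma_i$.

## 3 The DiSH Algorithm

Let $m=1$ and $0<\epsilon\le LR$. After a translation and a rescaling of the constraint, we have $x^0=0$, $b=0$, and $\|a\|=1$. Set

$$\delta:=\frac{\epsilon}{20\kappa},\qquad h:=\frac{\delta}{L\kappa},\qquad N:=\Big\lceil\frac Rh\Big\rceil=\Big\lceil\frac{20\kappa^2LR}{\epsilon}\Big\rceil, \tag{2}$$

and

$$F_i(x_i):=f_i(x_i)+\frac{\epsilon}{4R}\|x_i\|^2,\qquad e_i:=\frac{a_i}{\|a_i\|^2},\qquad Q_i:=I-e_ia_i^\top .$$

**Price tables.** For each integer $u\in[-N,N]$, node $i$ computes a point $x_i(u)$ that is nearly stationary for $F_i$ subject to $a_i^\top x_i=uh$. It also records the rounded marginal cost $p_i(u)$, called the *price*. An exchange rule ensures that prices rise slowly with $u$. They may still fall abruptly and oscillate.

**Units and caps.** For $-N<t\le N$, the *unit* $(i,t)$ is the step from $u_i=t-1$ to $u_i=t$. Units carry distinct integer *keys* $k_i(t)\in[1,V]$, ordered by price. Put $k_i(t)=-\infty$ for $t\le-N$ and $k_i(N+1)=+\infty$.

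Fix an integer total $S$ with $|S|\le nN$; DiSH uses $S=0$. An allocation $u\in\{-N,\dots,N\}^n$ with $\sum_iu_i=S$ is *stable* if

$$k_j(u_j)<k_i(u_i+1)\qquad\text{for all }i\ne j. \tag{3}$$

In words, no node's last unit can be replaced by a cheaper next unit of another node.

A *cap* is a vector $q\in\{-N,\dots,N\}^n$ of upper bounds, and its *slack* is $s(q):=\sum_iq_i-S$. The unit $(i,t)$ is *exposed* if $q_i-s(q)<t\le q_i$. A cap is *safe* if $s(q)\ge0$ and

$$k_j(t)<k_i(q_i+1)\qquad\text{for all }i\ne j\text{ and }q_j-s(q)\le t\le q_j. \tag{4}$$

The cap $N\mathbf 1$ is safe, and a safe cap with zero slack is a stable allocation. If $s(q)>0$, then some $q_i>-N$, so some exposed key is finite. In that case, let $(j,t)$ be the exposed unit with the largest key, and obtain $\mathrm{cut}(q)$ by lowering $q_j$ to $t-1$.

**Thresholds.** Cutting preserves safety, but may reduce the slack by only one. DiSH therefore tries to make many cuts at once.

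Fix a safe cap $q$ with slack $s>0$, and let $r=\lceil s/2\rceil$. Call an exposed unit $(i,t)$ *upper* if $t>q_i-r$, and *lower* otherwise. For an integer $\tau\in[1,V+1]$, define the cap $v^\tau$ by $v_i^\tau=t-1$, where $t$ is the least index of an upper unit of node $i$ with key at least $\tau$. If there is no such unit, set $v_i^\tau=q_i$.

The threshold $\tau$ *passes* if $v^\tau$ is safe, has positive slack, and has all its exposed keys below $\tau$. Otherwise it *fails*. Thus $V+1$ passes and $1$ fails. Call $\tau$ a *break* if $\tau$ fails and $\tau+1$ passes.

To guide the search for a break, give each exposed unit $(i,t)$ of $q$ the *label*

$$\max_{q_i-r<t'\le t}k_i(t')\ \ \text{if it is upper},\qquad \max_{t\le t'\le q_i-r}k_i(t')\ \ \text{if it is lower}.$$

**Algorithm 1: DiSH**

*Local stage, at each node $i$.*

1. Set $x_i(u)=uhe_i$ for $|u|\le N$. Whenever an entry is set or changed, compute an estimate $g_i(u)$ of $\nabla F_i(x_i(u))$ with target accuracy $\delta$, and put $p_i(u)=\lfloor\langle g_i(u),e_i\rangle/(\kappa\delta)\rfloor$.
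2. Apply the following moves until neither is available.
   - *Descent.* If $\|Q_ig_i(u)\|>2\delta$, set $x_i(u)\leftarrow x_i(u)-Q_ig_i(u)/(4L)$.
   - *Exchange.* If $p_i(u+1)>p_i(u)+5$, set $\big(x_i(u),x_i(u+1)\big)\leftarrow\big(x_i(u+1)-he_i,\ x_i(u)+he_i\big)$.
3. Let $k_i(t)$ encode the triple $(p_i(t-1),i,t)$ as an integer, preserving lexicographic order.

*Network stage.*

4. Set $q=N\mathbf 1$.
5. **While** $s(q)>0$, perform one phase:
   - Set $\tau_-=1$ and $\tau_+=V+1$.
   - Sample uniformly an exposed unit of $q$ with label in $[\tau_-,\tau_+)$, and let $\tau$ be its label.
   - If $\tau$ passes, set $\tau_+\leftarrow\tau$ and sample again.
   - Otherwise, if $\tau+1$ fails, set $\tau_-\leftarrow\tau+1$ and sample again.
   - Otherwise, set $q\leftarrow\mathrm{cut}(v^{\tau+1})$ and end the phase.
6. Output $x_i=x_i(q_i)$ and $\lambda=-\kappa\delta\min_ip_i(q_i)$.

Passing need not be monotone in $\tau$, but a break always lies between a failing threshold and a larger passing one. The central fact is that *every* break halves the slack. Moreover, a break that takes many samples to find produces a correspondingly small slack, so the search costs telescope across phases.

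## 4 Convergence Guarantees

**Convergence measure.** We call $x$ an *$\epsilon$-KKT point* if, for some $\lambda$,

$$\|\nabla f(x)+A^\top\lambda\|^2+\|Ax-b\|^2\le\epsilon^2 .$$

**Theorem 1 (One constraint).** *Suppose that Assumptions 1–3 hold and $m=1$. Let $0<\epsilon\le LR$ and $0<\zeta<1/2$, and define $N$ by (2). With probability at least $1-\zeta$, DiSH returns $x$ and $\lambda$ with $Ax=b$ and $\|\nabla f(x)+A^\top\lambda\|\le\epsilon$ after*

$$\mathcal O\Big(D\big(\log n\,\log N+\log(1/\zeta)\big)\Big) \tag{5}$$

*rounds, using messages of $\mathcal O(\log N)$ bits. Node $i$ draws*

$$\mathcal O\big(N^3(1+\kappa^2\sigma_i^2/\epsilon^2)\log(N/\zeta)\big)$$

*gradient samples. All implicit constants are absolute.*

For a fixed problem, network, and confidence level, a prescribed budget of $K$ rounds therefore gives residual $e^{-\Omega(K)}$. The total communication is $\mathcal O(\log^2(1/\epsilon))$ bits. This is within one logarithm of optimal: for $f_1=(x_1-c)^2/2$, $f_2=0$, and $x_1+x_2=0$, node 2 must learn $c\in[0,1]$ to accuracy $\mathcal O(\epsilon)$.

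The saving costs local work. The sample bound is $\widetilde{\mathcal O}(\epsilon^{-5})$, or $\widetilde{\mathcal O}(\epsilon^{-3})$ with exact gradients, which is a factor of about $1/\epsilon$ above that of DiSPART.

**Corollary 1 (Unbalanced networks).** *If $\beta_\pi<1$, then (5) holds with $D$ replaced by $1+\ln(n\kappa_\pi)/(1-\beta_\pi)$. If the nodes know $\kappa_\pi$ and $\beta_\pi$, the same output guarantee can also be obtained without trees, by push–sum and flooding, in*

$$\mathcal O\Big(\frac{\log^2N\,\log(\kappa_\pi N)}{1-\beta_\pi}\Big)$$

*rounds with $\mathcal O(1)$ real numbers per message.*

By comparison, the DiSPART bound contains terms proportional to $\kappa_\pi$ and $\kappa_\pi^2$.

**Corollary 2 (Indivisible resources).** *Let $n$ agents have arbitrary integer valuations in $[0,V]$ for the number they receive of $N$ identical items. A deterministic protocol with $\mathcal O(\log^3(nNV))$ bits per link allocates all items so that no transfer of one item increases total value.*

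An optimal allocation requires $\Omega(N)$ bits (Nisan & Segal, 2006). With distinct items, even a locally optimal allocation requires exponential communication (Babichenko et al., 2019).

One might expect Theorem 1 to extend to every fixed $m$. It does not.

**Theorem 2 (Three constraints).** *Let $n=3$ and $x_i\in\mathbb R^3$, with the constraint $x_1+x_2-2x_3=0$. Consider any randomized protocol in which node $i$ knows $f_i$ completely and outputs $x_i$. Suppose that it returns an $\epsilon$-KKT point with probability at least $2/3$ on every instance satisfying Assumptions 1–2 with $x^0=0$ and $L=R=1$. Then it exchanges $\Omega(\epsilon^{-1/8})$ bits in the worst case.*

The bound extends to all $m\ge3$ by adding cost-free coordinates constrained to zero. Appendices A and B prove Theorem 1, Appendix C proves the corollaries, and Appendix D proves Theorem 2.

## 5 Conclusion

Under one coupling constraint, confined nonconvex problems admit a linear rate in communication rounds, as strongly convex problems do. Under three constraints, polynomial communication is unavoidable. The case $m=2$ remains open, and we do not claim that the exponent $1/8$ is sharp. DiSH controls the KKT residual only. We do not know whether logarithmic communication can also guarantee $f(x)\le f(x^0)$, or whether Assumption 2 can be weakened to lower boundedness.

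## References

Anonymous. Distributed nonconvex learning under coupling constraints over directed networks. Submitted to ICLR 2027, 2026.

Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. *STOC*, 2019.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *STOC*, 2014.

C. A. R. Hoare. Algorithm 65: Find. *Communications of the ACM*, 4(7), 1961.

D. S. Hochbaum. A nonlinear knapsack problem. *Operations Research Letters*, 17, 1995.

A. Hollender and A. Rubinstein. Envy-free cake-cutting for four agents. *FOCS*, 2023.

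A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129(1), 2006.

L. Qin and Y. Pu. On the convergence of a noisy gradient method for non-convex distributed resource allocation: Saddle point escape. arXiv:2508.06922, 2025.

H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. *IEEE Transactions on Signal Processing*, 67, 2019.

S. A. Vavasis. Local minima for indefinite quadratic knapsack problems. *Mathematical Programming*, 54, 1992.

D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev. Decentralized optimization with coupled constraints. *ICLR*, 2025.

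X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson. Linear convergence of first- and zeroth-order primal-dual algorithms for distributed nonconvex optimization. arXiv:1912.12110, 2019.

J. Zhang, S. Ge, T.-H. Chang, and Z.-Q. Luo. Decentralized non-convex learning with linearly coupled constraints: Algorithm designs and application to vertical learning problem. *IEEE Transactions on Signal Processing*, 70, 2022.

## A Analysis of the Network Stage

This appendix uses only that the finite keys are distinct.

**Lemma 1 (Cutting).** *Let $q$ be safe with positive slack, and let $\tau$ be its largest exposed key. Then $q'=\mathrm{cut}(q)$ is safe, has smaller slack, and has all its exposed keys below $\tau$.*

*Proof.* Let $(j,t)$ have key $\tau$, and write $s=s(q)$. The new slack is $s'=s-(q_j-t+1)\in[0,s)$. The index ranges in (4) become

$$[q_j-s,\ t-1]\ \text{ at node }j,\qquad [q_l-s',\ q_l]\ \text{ at each node }l\ne j .$$

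Each is contained in the corresponding old range, so the inequalities (4) with $i\neq j$ persist. For $l\ne j$, the new range consists of units exposed in $q$, whose keys are below $\tau=k_j(q'_j+1)$. This gives (4) for $i=j$. Finally, every unit exposed in $q'$ is exposed in $q$ and differs from $(j,t)$. ∎

**Lemma 2 (Slack halving).** *Let $q$ be safe with slack $s>0$, let $\tau$ be a break, and let $w$ be the number of exposed units of $q$ with label $\tau$. Then $q^+=\mathrm{cut}(v^{\tau+1})$ is safe and*

$$s(q^+)+1\le w\le\lceil s/2\rceil .$$

*Proof.* Write $v=v^{\tau+1}$. Since $\tau+1$ passes, Lemma 1 shows that $q^+$ is safe. The units with label $\tau$ belong to one node and are all upper or all lower, so $w\le r=\lceil s/2\rceil$. Since $v\le q$, we have $v_i-s(v)\ge q_i-s$ for every $i$. Hence each unit exposed in $v$ is exposed in $q$.

*Case 1: $v^\tau\ne v$.* Some upper unit $(j,t)$ with $t\le v_j$ has key $\tau$, and $v^\tau$ is obtained from $v$ by lowering $v_j$ to $t-1$. All upper units of node $j$ up to $v_j$ have keys at most $\tau$. Thus the units $t,\dots,v_j$ have label $\tau$, and $w\ge v_j-t+1\geq 1$.

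If $(j,t)$ is not exposed in $v$, then $s(q^+)<s(v)\le v_j-t<w$. If it is exposed, it has the largest exposed key, so $v^\tau=q^+$. By Lemma 1, $\tau$ can then fail only because $s(q^+)=0$.

*Case 2: $v^\tau=v$.* Now $\tau$ fails because some unit $(j,t)$ exposed in $v$ has key $\tau$. This unit is lower, since otherwise $v^\tau\neq v$. It has the largest exposed key in $v$, so

$$s(q^+)+1=t-v_j+s(v).$$

We have $v_j\ge q_j-r$. Hence all units $(j,t')$ with $v_j-s(v)<t'\le q_j-r$ are exposed in $v$ and have keys at most $\tau$. Those with $t'\le t$ have label $\tau$, and there are $t-v_j+s(v)$ of them. ∎

**Proposition 1.** *The network stage returns a stable allocation. With probability at least $1-\zeta/2$, it uses $\mathcal O(\log n\log(nN)+\log(1/\zeta))$ aggregations, with messages of $\mathcal O(\log(nNV))$ bits. If breaks are found by ordinary bisection instead, it is deterministic and uses $\mathcal O(\log(nN)\log V)$ aggregations.*

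*Proof.* A threshold can be tested with $\mathcal O(1)$ aggregations. Each node computes $v_i^\tau$ locally. The network computes $s(v^\tau)$ and the two smallest values of $k_i(v_i^\tau+1)$, with their owners. Each node then checks its own keys, and the network combines the answers. A cut and a sample also take $\mathcal O(1)$ aggregations.

Throughout a phase, $\tau_-$ fails, $\tau_+$ passes, and $\tau_-<\tau_+$. Thus $[\tau_-,\tau_+)$ contains a break. By Lemma 2 that break is a label, so there is always a unit to sample. Each nonfinal sample shrinks the interval, so the phase ends at a break.

Let $s_0\le2nN,\ s_1,\dots,s_J=0$ be the successive slacks. Lemma 2 gives $s_{l+1}<s_l/2$. Hence $J=\mathcal O(\log(nN))$, and the last cap is a stable allocation. This also proves the deterministic bound.

For the randomized bound, we adapt the analysis of quickselect (Hoare, 1961). Call the units with labels in $[\tau_-,\tau_+)$ *candidates*. Call a sample *good* if at least a quarter of the candidates have labels at most $\tau$ and at least a quarter have labels at least $\tau$. Given the past, a sample is good with probability at least $1/2$. A good nonfinal sample removes at least a quarter of the candidates.

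Phase $l$ starts with at most $ns_l$ candidates. By Lemma 2, at least $s_{l+1}+1$ remain at its final sample. The total number of good samples is therefore at most

$$\sum_{l<J}\Big(1+\log_{4/3}\frac{ns_l}{s_{l+1}+1}\Big)\le J(1+\log_{4/3}n)+\log_{4/3}(2nN).$$

The Azuma–Hoeffding inequality gives the stated bound on all samples. ∎

## B Proof of Theorem 1

**Local work.** Suppose for now that every gradient estimate has error at most $\delta$. Each $F_i$ is $2L$-smooth, and $\|e_i\|\le\kappa$. Both moves preserve $a_i^\top x_i(u)=uh$. Consider the potential

$$E_i:=\sum_{|u|\le N}F_i(x_i(u)).$$

A descent move with $d=Q_ig_i(u)$ decreases $E_i$ by at least

$$\frac{\|d\|^2-\delta\|d\|}{4L}-\frac{\|d\|^2}{16L}\ge\frac{\|d\|^2}{16L}\ge\frac{\delta^2}{4L}.$$

Before an exchange, $\langle g_i(u+1)-g_i(u),e_i\rangle>5\kappa\delta$. The same expression with exact gradients therefore exceeds $3\kappa\delta$. By smoothness, the exchange decreases $E_i$ by at least

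$$3\kappa\delta h-2Lh^2\kappa^2=\delta^2/L.$$

Next we bound the range of $E_i$. By Assumption 2, $f$ is nondecreasing along feasible rays beyond radius $R$. Hence $f\ge f(0)-\frac32LR^2$ on the feasible set.

Any $x_i$ with $a_i^\top x_i=uh$ extends to a feasible point by giving one other node $j$ the block $-uhe_j$ and giving the rest zero. This block has norm at most $2\kappa R$. Smoothness and $\|\nabla f(0)\|\le LR$ then give

$$f_i(x_i)\ge f_i(0)-\mathcal O(\kappa^2LR^2).$$

Each initial entry satisfies $F_i(uhe_i)\le f_i(0)+\mathcal O(\kappa^2LR^2)$. The number of moves is therefore $\mathcal O(N\kappa^2L^2R^2/\delta^2)=\mathcal O(N^3)$.

The same two bounds give $\frac{\epsilon}{4R}\|x_i(u)\|^2=\mathcal O(N\kappa^2LR^2)$, so $\|x_i(u)\|=\mathcal O(NR)$. Hence $|p_i(u)|=\mathcal O(NLR/\delta)=\mathcal O(N^2)$. Since $n\le\kappa^2\le N$, we may take $V=N^{\mathcal O(1)}$. Proposition 1 now gives (5) and the message length.

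**Gradient estimates.** We use the confidence amplification of Nemirovski & Yudin (1983). By Chebyshev's inequality, the mean of $1+\lceil36\sigma_i^2/\delta^2\rceil$ samples has error at most $\delta/3$ with conditional probability at least $3/4$. Compute $\mathcal O(\log(N/\zeta))$ such means, and select one that lies within $2\delta/3$ of more than half of them.

If more than half of the means have error at most $\delta/3$, such a selection exists and has error at most $\delta$. The Azuma–Hoeffding inequality and a union bound over the first $\mathcal O(N^3)$ estimates at each node show that all estimates are accurate with probability at least $1-\zeta/2$. This gives the sample bound.

**Accuracy.** The output is feasible because $\sum_ia_i^\top x_i=h\sum_iq_i=0$. Write $p_i=p_i(q_i)$ and $F=\sum_iF_i$. Since no descent move is available,

$$\nabla F(x)=\kappa\delta\,\mathrm{col}(p_ia_i)+y,\qquad \|y\|\le3\sqrt n\,\delta+\kappa\delta\le4\kappa\delta. \tag{6}$$

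Here $3\delta$ per node bounds the estimation error plus $\|Q_ig_i\|$, and the term $\kappa\delta$ bounds the rounding of the prices.

Suppose that $q_j>-N$ and $q_i<N$. If $i\ne j$, stability gives $p_j(q_j-1)\le p_i$. Since no exchange is available, $p_j\le p_i+5$. This inequality is trivial for $i=j$. With $\nu:=\min\{p_i:q_i<N\}$, we obtain

$$p_i\ge\nu\ \text{ if }q_i<N,\qquad p_i\le\nu+5\ \text{ if }q_i>-N. \tag{7}$$

Feasibility, (6), (7), and $\sum_i|a_i^\top x_i|\le\|x\|$ imply

$$\langle\nabla F(x),x\rangle=\kappa\delta\sum_i(p_i-\nu)a_i^\top x_i+\langle y,x\rangle\le9\kappa\delta\|x\|=0.45\,\epsilon\|x\| .$$

If $\|x\|\ge R$, Assumption 2 would make the left side at least $\frac{\epsilon}{2R}\|x\|^2\ge0.5\,\epsilon\|x\|$. Thus $\|x\|<R\le Nh$, and so $|q_i|<N$ for every $i$. Both inequalities in (7) therefore hold at all nodes, and $\lambda=-\kappa\delta\nu$. Finally,

$$\|\nabla f(x)+\lambda a\|\le\frac{\epsilon}{2R}\|x\|+5\kappa\delta+4\kappa\delta<\epsilon .\qquad∎$$

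## C Proofs of the Corollaries

**Corollary 1.** Since $W^k-\pi\mathbf 1^\top=(W-\pi\mathbf 1^\top)^k$ for $k\geq 1$,

$$\Big|\frac{(W^k)_{ij}}{\pi_i}-1\Big|\le\frac{\beta_\pi^k}{\sqrt{\pi_i\pi_j}}\le n\kappa_\pi e^{-k(1-\beta_\pi)}=:\varepsilon_k .$$

When $\varepsilon_k<1$, all entries of $W^k$ are positive, so $D\le k$. This proves the first claim.

For the second claim, use the deterministic version of Proposition 1. It needs only minima, maxima, and sums of vectors $v\in\{-N,\dots,N\}^n$. Flooding computes minima and maxima in $D$ rounds. When $\varepsilon_k\le1/2$, the push–sum estimate $n(W^kv)_i/(W^k\mathbf 1)_i$ differs from $\sum_jv_j$ by $\mathcal O(nN\varepsilon_k)$. Rounding it is therefore exact for some $k=\mathcal O(\log(\kappa_\pi N)/(1-\beta_\pi))$. ∎

**Corollary 2.** Let agent $i$ hold $u_i+N$ items, and set $S=N-nN$. Extend each valuation as a constant beyond $N$ items. Order the units by decreasing marginal value, breaking ties by $(i,t)$. Condition (3) then excludes every improving transfer. Apply the deterministic version of Proposition 1. ∎

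## D Proof of Theorem 2

Notation in this appendix is local. We use the following result of Bar-Yossef et al. (2004).

> Three players hold sets $S_1,S_2,S_3\subseteq\{1,\dots,M\}$. The sets are either pairwise disjoint, or have one common element and are otherwise pairwise disjoint. Distinguishing the two cases with small constant error requires $\Omega(M)$ bits, even with shared randomness and broadcast messages.

We encode the sets as a hidden path, draw the path in the plane, and build objectives whose approximate KKT points lie at its end. Throughout, $M$ is large.

### D.1 A hidden path

Let $T=12M^2$. Consider the graph with vertices $(t,y)$, where $0\le t\le T$, $|y|\le t$, and $y\equiv t\pmod 2$. Its edges are $(t,y)\to(t+1,y\pm1)$.

Player $i$ holds a symbol $\omega_i(u)\in\{0,1,2,3\}$ for each vertex $u$. The three symbols at $u$ are either all equal, in which case $u$ is *active*, or all distinct. At the origin they are all $0$. An input is *valid* if its active vertices form one path from the origin to layer $T$.

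**Lemma 3.** *Any protocol in which player 3 names the end of the active path with probability at least $2/3$ on valid inputs uses $\Omega(M)$ bits.*

*Proof.* For $\xi\in\{0,\dots,12M\}^M$, let $\Gamma(\xi)$ be the path with $M$ stages, where stage $j$ takes $\xi_j$ steps up and then $12M-\xi_j$ steps down.

Using shared randomness, draw $\xi$ uniformly from $\{M+1,\dots,11M\}^M$ and a uniform sign $\varsigma$. Let $\xi^{(j)}$ be $\xi$ with $\varsigma(M+1-j)$ added to coordinate $j$. Put $\Gamma_0=\Gamma(\xi)$ and $\Gamma_j=\Gamma(\xi^{(j)})$.

The offset of $\Gamma_j$ from $\Gamma_0$ grows to $2\varsigma(M+1-j)$ during stage $j$ and is constant afterwards. Earlier branches have strictly larger absolute offsets, so the sets $\Gamma_j\setminus\Gamma_0$ are pairwise disjoint.

Draw an independent shared uniform permutation $\varpi_u$ of $\{0,1,2,3\}$ for each vertex, using the identity at the origin. Player $i$ sets

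$$\omega_i(u)=\begin{cases}\varpi_u(0),&u\in\Gamma_0\cup\bigcup_{j\in S_i}\Gamma_j,\\ \varpi_u(i),&\text{otherwise.}\end{cases}$$

Away from the origin, the triples of symbols are independent given $(\xi,\varsigma)$. Each is a uniform constant triple at an active vertex and a uniform distinct triple elsewhere. Thus their distribution depends on $(\xi,\varsigma)$ only through the active set.

The players run the protocol, stopping it if it exceeds its communication bound. They accept if it names the end of $\Gamma_0$.

If the sets are disjoint, the active set is $\Gamma_0$, and they accept with probability at least $2/3$.

If the sets share $j$, the active set is $\Gamma_0\cup\Gamma_j$. With probability at least $0.9$, the vector $\xi^{(j)}$ lies in the sampling range. On this event, the involution $(\xi,\varsigma)\mapsto(\xi^{(j)},-\varsigma)$ preserves both the distribution and the active set, and it swaps the two distinct path ends. The acceptance probability is therefore at most $0.9/2+0.1=0.55$.

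A constant number of repetitions solves disjointness. ∎

### D.2 A planar drawing

A pixel $c\in\mathbb Z^2$ has *time* $c_1+c_2$ and *column* $c_1-c_2$. A *monotone path* increases one coordinate by one at each step. Its time thus increases by one and its column changes by $\pm1$.

**Lemma 4.** *There is $H=\Theta(M^2)$ such that each player can build, from its own symbols, a set $X_i$ consisting of $\mathbb Z_{\le0}^2$ and some pixels in $[0,H]^2$, with the following property. On valid inputs, $Y=X_1\cap X_2\cap X_3$ consists of $\mathbb Z_{\le0}^2$ and one monotone path from $0$ to a pixel $c^*$ of time $H$. Any point within distance $2$ of $c^*$ identifies the end of the active path.*

*Proof.* Let $C_0=56+2000\cdot800$ and $H=C_0T$. For a vertex $u=(t,y)$ and a symbol $a$, place a *port* $(u,a)$ at time $C_0t$ and column $400y+100a$.

From each port $(u,a)$, grow a binary tree forward in time. It has three levels, with straight arms of $16$, $8$, and $4$ steps. The three choices encode, in order, the high bit of a symbol $a'$, its low bit, and a successor $v$ of $u$. From each port $(v,a')$, grow the same tree backward in time, encoding a symbol $a$ and then a predecessor $u$. Trees at different ports are disjoint.

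For each edge $uv$ and symbols $a,a'$, join the two matching leaves by a *wire*, as follows. Between two consecutive layers, all leaf columns are even and at least $8$ apart, and matching leaves are fewer than $800$ columns apart. Group the wires by starting column modulo $2000$, and give each group a turn of $800$ steps. During its turn, a wire moves straight to its destination column. At all other times, it alternates between its current leaf column and the next column.

Moving wires are pairwise disjoint, and so are resting wires. Each pixel therefore lies on at most two wires.

This defines a monotone route from $(u,a)$ to $(v,a')$. Let $X_i$ consist of $\mathbb Z_{\le0}^2$ and the routes from $(u,\omega_i(u))$ to $(v,\omega_i(v))$ for all edges $uv$. The routes along the active path are common to all players. We check that no other route pixel is common.

Any other wire is used by at most one player, so crossings of such wires belong to at most two sets. A pixel in a forward tree at $u$ can be common only if $u$ is active. If it is off the common route, all three players must reach it on routes to the inactive successor of $u$. Their three distinct symbols there would then share a high bit, which is impossible. Backward trees are symmetric.

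Finally, distinct ports in the last layer are at least $100$ columns apart. ∎

### D.3 A smooth landscape

Fix a valid input. Let $\alpha(s)=3s^2-2s^3$, and let $\psi(s)=1-\alpha(|s|)$ for $|s|\le1$ and $\psi(s)=0$ otherwise. The integer translates of $\psi$ sum to one. For $\theta\in\mathbb R^2$, define

$$P_i(\theta)=\sum_{c\notin X_i}\psi(\theta_1-c_1)\psi(\theta_2-c_2),\qquad P=P_1+P_2+P_3 .$$

These functions, their gradients, and the Lipschitz constants of their gradients are $\mathcal O(1)$. We have $\partial_kP_i=0$ unless $-1<\theta_k<H+1$, and $P=0$ when $\theta_1,\theta_2\le0$. When $\theta_2\le-1$, $P$ is a nondecreasing function of $\theta_1$ alone, and symmetrically when $\theta_1\le-1$.

**Lemma 5.** *There are absolute constants $\rho\in(0,0.01]$ and $C$ such that, on every lattice square not having $c^*$ as a corner,*

$$P\le4\rho\quad\Longrightarrow\quad \|\nabla P\|+P\le C\,|\partial_1P-\partial_2P| . \tag{8}$$

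*Proof.* Every pixel of $Y$ has a predecessor in $Y$, and every pixel other than $c^*$ has a successor in $Y$. Consider the upper-left and lower-right corners of the square. If neither is in $Y$, then no corner is, and $P\ge1$. If both are in $Y$, they have equal times, so the square lies in the negative quadrant and $P=0$.

By symmetry, it remains to treat the case where, of these two corners, only the upper-left one is in $Y$. Let $s_1,s_2\in[0,1]$ be the horizontal and vertical distances from that corner, and let $\alpha_k=\alpha(s_k)$. Then

$$P=n_1\alpha_1(1-\alpha_2)+n_2\alpha_2(1-\alpha_1)+n_3\alpha_1\alpha_2,$$

where $n_1,n_2\in\{0,1,2,3\}$ and $n_3\in\{1,2,3\}$. Also $\partial_1P-\partial_2P=P_{s_1}+P_{s_2}$. Suppose that $P$ is small.

- If $n_1,n_2\ge1$, then $P\ge\max(\alpha_1,\alpha_2)$, so both $s_k$ are small. Hence $P_{s_k}=\Theta(s_k)$ and $P=\mathcal O(s_1^2+s_2^2)$.
- If $n_1\ge1$ and $n_2=0$, then $P\ge\alpha_1$, so $s_1$ is small. Hence $P_{s_1}=\Theta(s_1)$ and $|P_{s_2}|+P=\mathcal O(s_1^2)$. The case $n_1=0$, $n_2\ge1$ is symmetric.
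- If $n_1=n_2=0$, both derivatives are nonnegative and some $s_k$ is small. For that $k$ we have $\alpha'(s_k)\ge\alpha(s_k)$, so $P_{s_k}\ge P$.

Each case gives (8). ∎

A third coordinate $z$ will switch off the effect of $P$ away from $Y$. Put

$$\eta=\frac{\rho}{H+10},\qquad \gamma=\frac{\rho\,\eta}{4C+2}.$$

Choose the following scalar functions, each with an $\mathcal O(1)$-Lipschitz derivative, where $z_+=\max(z,0)$.

- $\chi(z)=z_+^2$ for $z\le1$, with $0\le\chi'\le2$ everywhere and $\chi$ constant for $z\ge2$.
- $\Psi$ satisfies $\Psi'(z)=2\min(z_+,1)^3-2\gamma$.
- $B$ satisfies $B'(s)=\max(-1,\min(1,s+2))$.
- $\phi$ takes values in $[0,H+10]$ and satisfies $0\le\phi'\le1$, with $\phi'=1$ on $[-6,H+2]$ and $\phi'=0$ outside $[-7,H+3]$.

With $\ell(\theta)=2\rho+\eta\phi(\theta_1+\theta_2)\in[2\rho,3\rho]$, define

$$\Phi(\theta,z)=\chi(z)\big(P(\theta)-\ell(\theta)\big)+\Psi(z)+\eta\rho\big(B(\theta_1)+B(\theta_2)\big).$$

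**Lemma 6.** *If $\|\nabla\Phi(\theta,z)\|\le\gamma$, then $\|\theta-c^*\|\le2$.*

*Proof.* Suppose instead that $\|\theta-c^*\|>2$, so that (8) applies at $\theta$. For $z\le0$ we have $\partial_z\Phi=-2\gamma$, and for $z>1$ we have $\partial_z\Phi\ge2-6\rho-2\gamma$. Hence $0<z\le1$. Writing $Z=z^2$, the gradient bound gives

$$\gamma\le2z(P-\ell+Z)\le3\gamma, \tag{9}$$

$$\big|Z\,\partial_kP+\eta\big(\rho B'(\theta_k)-Z\phi'\big)\big|\le\gamma,\qquad k=1,2. \tag{10}$$

In particular, $P+Z>2\rho$.

If $\theta_k\le-3$, then $\partial_kP=0$ and $B'(\theta_k)=-1$, contradicting (10). So $\theta_1,\theta_2>-3$.

If $P>4\rho$, then (9) gives $Z=\mathcal O(\gamma^2)$. Some $\theta_k$ is positive, and for that $k$ the expression in (10) is at least $\eta\rho-\mathcal O(\gamma^2)>\gamma$. Hence $P\le4\rho$. The square containing $\theta$ thus has a corner in $Y$, so $\theta_1+\theta_2\le H+2$ and $\phi'=1$.

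Suppose that $\theta_2<-1$. Then $\partial_2P=0$, and (10) with $k=2$ gives $Z\le3\rho/2$. Thus $P>\rho/2$, which forces $\theta_1>0$. By (8), $\partial_1P\ge\rho/(2C)\ge\eta$. The expression in (10) with $k=1$ is then at least $\eta\rho>\gamma$, a contradiction. The case $\theta_1<-1$ is symmetric.

We are left with $B'(\theta_1)=B'(\theta_2)=1$. Subtracting the two expressions in (10) and applying (8) gives

$$Z(\|\nabla P\|+P)\le2C\gamma .$$

Substituting this into (10) yields $|Z-\rho|\le(2C+1)\gamma/\eta=\rho/2$. Hence $P\le4C\gamma/\rho<\rho/2$, and so $P+Z<2\rho$. This is a contradiction. ∎

### D.4 Passing to coupling constraints

Let $\Phi_i=\chi P_i$ for $i=1,2$, and let $\Phi_3=\Phi-\Phi_1-\Phi_2$. Player $i$ knows $\Phi_i$, whose gradient is bounded and Lipschitz with absolute constants. For $\Lambda=C_1H$, with $C_1$ a large constant, set

$$f_i(x_i)=\Phi_i(x_i)+\frac\Lambda2\|x_i\|^2\quad(i=1,2),\qquad f_3(x_3)=\Phi_3(x_3)-\Lambda\|x_3\|^2 .$$

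These functions are $3\Lambda$-smooth. On the feasible set, their quadratic parts sum to $\frac\Lambda4\|x_1-x_2\|^2$.

*Confinement.* For each term $G\in\{\chi P_i,\chi\ell\}$ and every $v\in\mathbb R^3$, we have $|\langle\nabla G(v),v\rangle|=\mathcal O(H)$, by the supports of $\chi'$, $\partial_kP_i$, and $\phi'$. For the remaining terms of $\Phi_3$, the same inner product is at least $\gamma\|v\|-\mathcal O(1)$. Thus, for feasible $x$,

$$\langle\nabla f(x),x\rangle\ge\frac\Lambda2\|x_1-x_2\|^2+\gamma\|x_3\|-\mathcal O(H).$$

Since $\|x\|^2=3\|x_3\|^2+\frac12\|x_1-x_2\|^2$ and $\gamma=\Theta(1/H)$, this is nonnegative for $\|x\|\ge R_0$, for some $R_0=\Theta(H^2)$. Also $\|\nabla f(0)\|=\mathcal O(1)$. Therefore

$$\widehat f_i(y_i):=\frac{f_i(R_0y_i)}{3\Lambda R_0^2}$$

satisfies Assumptions 1–2 with $x^0=0$ and $L=R=1$.

*Decoding.* Let $y$ be an $\epsilon$-KKT point of $\widehat f$, and put $x=R_0y$. Then $r:=x_1+x_2-2x_3$ has norm at most $R_0\epsilon$. For some $\lambda$, the vectors

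$$d_i:=\nabla\Phi_i(x_i)+\Lambda x_i+\lambda\quad(i=1,2),\qquad d_3:=\nabla\Phi_3(x_3)-2\Lambda x_3-2\lambda$$

have norms at most $3\Lambda R_0\epsilon$. Forming $d_i+d_3/2$ gives $\|x_i-x_3\|=\mathcal O(1/\Lambda+R_0\epsilon)$ for $i=1,2$. Summing all three vectors gives $\sum_i\nabla\Phi_i(x_i)=\sum_id_i-\Lambda r$. Consequently,

$$\|\nabla\Phi(x_3)\|=\mathcal O(1/\Lambda+\Lambda R_0\epsilon).$$

This is at most $\gamma$ when $C_1$ is large and $\epsilon\le cH^{-4}$ for a small constant $c$. By Lemmas 6 and 4, player 3 can then name the end of the active path. Lemma 3 forces $\Omega(M)$ bits. Since $H=\Theta(M^2)$, we may take $M=\Theta(\epsilon^{-1/8})$. ∎
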